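# A short proof of the sparsity of least-*p*-norm solutions of linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen and Xiang proved that, for any solvable linear complementarity problem LCP$(q,M)$ and any $p\in(0,1)$, a least-$p$-norm solution has at most $\operatorname{rank}(M)$ nonzero entries. They also proved that it is a sparsest solution once $p$ is below a positive threshold depending on $q$ and $M$. We derive both assertions from one observation: a least-$p$-norm solution $x$ is the only solution of the linear equations that record the zeros of $x$ and $Mx+q$. The proof uses strict concavity once and needs no theory of polyhedra or extreme points.

**Keywords** Linear complementarity problem · Sparse solution · $\ell_p$ minimization · Active constraints

**Mathematics Subject Classification** 90C33 · 90C26

## 1 Introduction

For $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem LCP$(q,M)$ asks for a point of the set

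$$
\mathrm{SOL}(q,M)=\{x\in R^n:\ x\ge 0,\ \ Mx+q\ge 0,\ \ x_i(Mx+q)_i=0\ \text{ for all } i\}.
$$

Write $\|x\|_0$ for the number of nonzero entries of $x$, and put $\|x\|_p^p=\sum_i|x_i|^p$ for $0<p<1$. A *sparse solution* is a minimizer of

$$
\min\ \|x\|_0\quad\text{s.t.}\quad x\in \mathrm{SOL}(q,M), \tag{1.1}
$$

and a *least-$p$-norm solution* is a minimizer of

$$
\min\ \|x\|_p^p\quad\text{s.t.}\quad x\in \mathrm{SOL}(q,M). \tag{1.2}
$$

For each fixed $x$ we have $\|x\|_p^p\to\|x\|_0$ as $p\downarrow0$. The convergence is not uniform in $x$, so it does not by itself show that a minimizer of (1.2) ever solves (1.1). Chen and Xiang [2, Theorem 2.1] proved that every minimizer does so when $p$ is small enough. They also proved that, for all $p\in(0,1)$, the minimizers of (1.2) have at most $\operatorname{rank}(M)$ nonzero entries.

Related results are known for other feasible sets. Rinaldi, Schoen and Sciandrone [6] studied exact concave approximations of $\|x\|_0$ over polyhedra. Exactness of $\ell_p$ minimization for small $p$ was treated by Fung and Mangasarian [3] for bounded linear systems, by Peng, Yue and Li [5] for $Ax=b$, by You, Huang and Wang [8] for finite unions of polytopes, and by Yang, Chen and Xiang [7] for $\|Ax-b\|_1\le\sigma$. Ge, Jiang and Ye [4] related the local minimizers of $\|x\|_p^p$ over $\{x: Ax=b,\ x\ge0\}$ to basic feasible solutions.

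The proof in [2] consists of two separate arguments. The rank bound comes from a perturbation in the kernel of a block of $M$ and a second derivative. For the assertion about small $p$, the solution set is written as a finite union of polyhedra, and the finiteness of their extreme points is invoked. A second concavity argument then shows that minimizers are extreme, and a subsequence argument concludes. The later proof in [7] has the same structure, and [5] also works through extreme points.

The purpose of this note is to replace the two arguments by one. We perturb a minimizer $x$ in any direction that preserves the zeros of $x$ and $Mx+q$, and find that the positions of these zeros determine $x$. The rank bound follows because a kernel vector supported on the support of $x$ preserves the zeros. The assertion about small $p$ follows because there are only finitely many choices of positions. This removes the polyhedral decomposition, the results on extreme points and the second use of concavity.

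The ingredients are not new. Identifying a point by its active constraints is the classical idea of a basic solution in linear programming [1, Sect. 2.2]. The use of strict concavity and of the limit $p\downarrow0$ over a finite set follows [2]; see also [7]. What we contribute is the reduction of the whole theorem to a single uniqueness statement with a direct proof. No result from the references is used in the proofs.

Section 2 proves the theorem of Chen and Xiang in full. Section 3, which is not needed for that proof, shows that the same argument applies to any set defined by sign conditions on finitely many affine functions.

In Sect. 2 the only assumption is $\mathrm{SOL}(q,M)\ne\emptyset$. Problem (1.1) then has a minimizer because its objective takes finitely many values. So does (1.2), because its feasible set is closed and its objective is continuous with bounded level sets.

## 2 General square matrix $M$

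To each $x\in\mathrm{SOL}(q,M)$ we attach the following linear system in the unknown $y\in R^n$:

$$
\begin{aligned}
y_i&=0 &&\text{for all } i \text{ with } x_i=0,\\
(My+q)_i&=0 &&\text{for all } i \text{ with } (Mx+q)_i=0.
\end{aligned} \tag{2.1}
$$

Clearly $y=x$ solves it. No inequality is imposed on $y$.

**Lemma 2.1** *If $x$ is a least-$p$-norm solution for some $p\in(0,1)$, then $x$ is the only solution of (2.1).*

*Proof* Suppose that $x+h$ solves (2.1) with $h\neq0$. Then the whole line $x+th$ solves (2.1). Along this line the zero entries of $x$ and $Mx+q$ stay zero, and the positive entries stay positive while $|t|$ is small. Hence $x\pm th\in\mathrm{SOL}(q,M)$ for some $t>0$. Since $s\mapsto s^p$ is strictly concave on $[0,\infty)$ and $h\ne0$,

$$
\|x+th\|_p^p+\|x-th\|_p^p<2\|x\|_p^p. \tag{2.2}
$$

This contradicts the minimality of $x$. □

**Theorem 2.1** (Chen and Xiang [2]) *Let $M\in R^{n\times n}$ and $q\in R^n$ satisfy $\mathrm{SOL}(q,M)\neq\emptyset$, and let $\bar x$ be a sparse solution.*

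(i) *For every $p\in(0,1)$, every least-$p$-norm solution $x$ satisfies $\|x\|_0\le\operatorname{rank}(M)$.*

(ii) *There is $\bar p\in(0,1)$ such that, for every $p\in(0,\bar p)$, every least-$p$-norm solution $x$ satisfies $\|x\|_0=\|\bar x\|_0$.*

*Proof* (i) Let $J=\{i:x_i>0\}$. If $Mh=0$ and $h$ vanishes outside $J$, then $x+h$ solves (2.1), so $h=0$ by Lemma 2.1. Thus the columns of $M$ indexed by $J$ are linearly independent, and $\|x\|_0=|J|\le\operatorname{rank}(M)$.

(ii) Let $T$ be the set of vectors that are least-$p$-norm solutions for at least one $p\in(0,1)$. Every system (2.1) is a subset of the same $2n$ equations, so $T$ is finite by Lemma 2.1. For each $x\in T$ that is not a sparse solution,

$$
\lim_{p\downarrow0}\big(\|x\|_p^p-\|\bar x\|_p^p\big)=\|x\|_0-\|\bar x\|_0>0 .
$$

As $T$ is finite, there is $\bar p\in(0,1)$ such that $\|x\|_p^p>\|\bar x\|_p^p$ for all these $x$ and all $p\in(0,\bar p)$. For such $p$ none of them solves (1.2), so every least-$p$-norm solution is sparse. □

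The statements about extreme points in [2, Lemma 2.1 and Corollary 2.1] now come as consequences.

**Corollary 2.1** *Suppose that $\mathrm{SOL}(q,M)\neq\emptyset$. For $0<p<1$, every least-$p$-norm solution is an extreme point of $\mathrm{SOL}(q,M)$. At least one sparse solution is an extreme point, and every sparse solution has at most $\operatorname{rank}(M)$ nonzero entries.*

*Proof* Let $x=\lambda y+(1-\lambda)z$ be a least-$p$-norm solution, where $y,z\in\mathrm{SOL}(q,M)$ and $0<\lambda<1$. The vectors $y$, $z$, $My+q$ and $Mz+q$ are nonnegative, so both $y$ and $z$ solve (2.1). Hence $y=z=x$ by Lemma 2.1. The remaining claims follow by applying Theorem 2.1 to a least-$p$-norm solution with $p<\bar p$. □

The next example illustrates the role of (2.1). The case $a=3$ is the first problem in [2, Example 2.1].

*Example 2.1* For $a>1$, let

$$
M=\begin{pmatrix}1&a&0\\1&a&0\\1&0&0\end{pmatrix},\qquad
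q=\begin{pmatrix}-a-1\\-a-1\\-1\end{pmatrix}.
$$

Then $\operatorname{rank}(M)=2$ and

$$
\mathrm{SOL}(q,M)=\{x\ge0:\ x_1+ax_2=a+1,\ \ x_1\ge1,\ \ x_3(x_1-1)=0\}.
$$

The only points of this set at which (2.1) has a unique solution are $u=(1,1,0)^T$ and $v=(a+1,0,0)^T$. We have $\|u\|_p^p=2$ and $\|v\|_p^p=(a+1)^p$.

Put $p_a=1/\log_2(a+1)$. For $0<p<p_a$ the least-$p$-norm solution is the sparse solution $v$. For $p_a<p<1$ it is $u$, which attains the rank bound and is not sparse. Since $p_a\to0$ as $a\to\infty$, the threshold $\bar p$ cannot be chosen independently of the data.

At $u$, both $u_3$ and $(Mu+q)_3$ vanish, and both equations are needed to determine $u$. This is why (2.1) records every zero, and not just one from each complementary pair.

*Remark 2.1* In Lemma 2.1 the number $t$ can be arbitrarily small, so the lemma and Theorem 2.1(i) also hold for local minimizers of (1.2). For each $i$, system (2.1) contains the first equation, the second, or both. Hence at most $3^n$ vectors occur as local minimizers of (1.2) as $p$ ranges over $(0,1)$.

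## 3 Rectangular matrix $M$ and sign conditions

The proof of Theorem 2.1 rests on the fact that membership in $\mathrm{SOL}(q,M)$ is decided by the signs of the entries of $x$ and $Mx+q$. Accordingly, let $M\in R^{m\times n}$, $q\in R^m$ and $\Sigma\subseteq\{-1,0,1\}^{n+m}$, and define

$$
S=\{x\in R^n:\ \operatorname{sign}(x,\,Mx+q)\in\Sigma\}, \tag{3.1}
$$

where the sign is taken entrywise. This set need not be closed, so the following statement concerns whichever minimizers exist.

**Theorem 3.1** *Let $S$ be a nonempty set of the form (3.1). For $0<p<1$, every minimizer of $\|x\|_p^p$ over $S$ has at most $\operatorname{rank}(M)$ nonzero entries. There is $\bar p\in(0,1)$ such that, for $0<p<\bar p$, every such minimizer also minimizes $\|x\|_0$ over $S$.*

*Proof* Let $x$ be a minimizer, and suppose that $x+h$ solves (2.1) with $h\ne0$. For small $t>0$, replacing $x$ by $x\pm th$ changes no sign in $(x,Mx+q)$, so $x\pm th\in S$. Whenever $h_i\neq0$, the numbers $x_i$ and $x_i\pm th_i$ are all positive or all negative. The function $|s|^p$ is strictly concave on each open half-line, so (2.2) holds, a contradiction. Thus $x$ is the only solution of (2.1). The proof of Theorem 2.1 now applies with $J=\{i:x_i\ne0\}$, with $\bar x$ a minimizer of $\|x\|_0$ over $S$, and with $n+m$ equations in place of $2n$. □

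*Remark 3.1* Every finite union of polyhedra has the form (3.1): take the affine functions defining the polyhedra as the entries of $Mx+q$. Theorem 3.1 therefore gives the existence of a threshold $\bar p$ for the feasible sets of [3,5,7,8] listed in Sect. 1. The papers [5,7] also give explicit estimates of the threshold in their settings, which we do not reprove.
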